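\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Estimation of jump rates for a class of Piecewise Deterministic Markov Processes: a proof without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Piecewise Deterministic Markov Processes (PDMP) on $(0,\infty)$ which increase along a flow and are contracted by a deterministic map at each jump. Krell introduced a kernel estimator of the jump rate, based on $n$ jumps, with $L^2$ risk close to $n^{-s/(2s+1)}$ over H\"older classes of order $s$. We give an elementary proof of this rate, which involves no invariant measure, no ergodic theorem and no mixing inequality. The bound is slightly better than the original one. The original hypotheses have to be corrected, because the jump rate must also be controlled outside the estimation interval. An example for the TCP process shows that the statement is false otherwise.
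\end{abstract}

\section{Introduction}

Piecewise Deterministic Markov Processes, which go back to Davis \cite{Dav}, move along a flow and jump at random times. In this paper the flow $\phi$ is increasing on $(0,\infty)$, a jump occurs at rate $\lambda(x)$ when the position is $x$, and the jump sends $x$ to $f(x)\leq\kappa x$, with $\kappa<1$. Two standard examples have $f(x)=x/2$: the TCP window size \cite{DGR}, whose flow is linear, and the size of a bacterium followed along a lineage \cite{DHKR}, whose flow is exponential.

In \cite{Kre}, Krell estimates $\lambda$ on a compact interval $\cD$ by a quotient $N_n/(D_n\vee\varpi_n)$. The numerator is a kernel density estimator, $D_n$ counts level crossings, and $\varpi_n\to0$ is a threshold. Her Theorem~1 bounds the risk by $\varpi_n^{-2}n^{-s/(2s+1)}$. (We refer throughout to the arXiv version.) The proof follows Doumic et al.\ \cite{DHKR}. It checks minorisation, aperiodicity and drift conditions, obtains uniform geometric ergodicity from Baxendale's theorem \cite{Bax}, studies the invariant density, and compares $N_n$ and $D_n$ with their limits through covariance inequalities.

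Later works keep ergodicity as their main tool. Krell and Schmisser \cite{KS} treat an adaptive projection estimator by means of geometric ergodicity and $\beta$-mixing, and they prove a minimax lower bound. Aza\"is and Denis \cite{AD} obtain a central limit theorem for the estimator of \cite{Kre} by martingale methods, under ergodicity and Lipschitz mixing assumptions.

Our proof never shows that $N_n$ or $D_n$ converges. We consider directly the residual $N_n-\lambda D_n$. Each of its terms is centred, up to the usual kernel bias, conditionally on the position $\lceil s\rceil+1$ jumps earlier, \emph{whatever that position is}. After removing this bias, terms more than $\lceil s\rceil$ steps apart are exactly orthogonal, so there is no decay of correlations to prove. For $D_n$ a lower bound is enough, and it comes from summing a linear inequality along the trajectory.

Several ingredients are borrowed. Subtracting the rate times the exposure from a count is the principle of Aalen's model \cite{Aal}; Hodara et al.\ \cite{HKL} use it for a PDMP, together with uniform ergodicity. Centring a kernel sum conditionally on the past is a device found in Wu and Mielniczuk \cite{WM}. Delattre and Ga\"iffas \cite{DG} separate the analysis of a regression estimator from ergodicity through its martingale structure. Summing a drift inequality is classical \cite{MT}. The point we have not seen in these works is that, for the estimator of \cite{Kre}, conditioning at a fixed lag replaces convergence to equilibrium.

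One correction is unavoidable. Theorem~1 of \cite{Kre} imposes the H\"older bound on $\cD$ only, and read literally it is false (Proposition~\ref{prop:tcp}). The process must be able to reach $\cD$, the kernel looks slightly beyond $\cD$, and jumps bring mass into $\cD$ from $f^{-1}(\cD)$. We prove the theorem with the corresponding local hypotheses made explicit. Hypotheses of this kind already appear in \cite{KS}.

Section~\ref{sec:pdmp} describes the process. Section~\ref{sec:stat} introduces the class of functions and the estimator, and states the results. Section~\ref{sec:proof} contains the proofs: Subsections~\ref{ss:smooth}--\ref{ss:thm} establish the theorem, and Subsection~\ref{ss:tcp}, which is not needed for it, treats the counterexample.

\section{PDMP}\label{sec:pdmp}

\begin{assumption}\label{ass:pdmp}
\leavevmode
\begin{itemize}
\item The flow $\phi$ is $\mathcal C^1$ and satisfies $\phi(x,t+t')=\phi(\phi(x,t),t')$. For each $x>0$, $\phi_x=\phi(x,\cdot)$ is an increasing $\mathcal C^1$-diffeomorphism from $[0,\infty)$ onto $[x,\infty)$.
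\item The jump rate $\lambda$ is continuous and nonnegative.
\item The map $f$ is an increasing $\mathcal C^1$-diffeomorphism of $(0,\infty)$.
\end{itemize}
\end{assumption}

Started at $Z_0=x$, the process follows $\phi_x$ up to a time $T_1$ with $\P(T_1>t)=\exp(-\int_0^t\lambda\circ\phi_x)$. It then jumps to $Z_1=f(\phi_x(T_1))$ and starts afresh. The post-jump locations $(Z_k)_{k\geq0}$ form a Markov chain with $Z_k\geq f(Z_{k-1})$. We set $\cG_k=\sigma(Z_0,\dots,Z_k)$.

Let $v(x)=\phi_x'(0)$. The semigroup property gives $\phi_x'=v\circ\phi_x$. Hence, as observed in \cite[Remark~1.2]{AD}, the derivative $g_x$ of $(f\circ\phi_x)^{-1}$ does not depend on $x$: on $[f(x),\infty)$ it equals the positive continuous function $g=1/\big((f'v)\circ f^{-1}\big)$. Put
\[
\beta(u)=\lambda(f^{-1}(u))\,g(u).
\]
The change of variable $u=f(\phi_x(t))$ yields
\begin{equation}\label{survival}
\P(Z_k\geq u\mid\cG_{k-1})=\exp\Big(-\int_{f(Z_{k-1})}^u\beta\Big)\qquad\text{for }u\geq f(Z_{k-1}).
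\end{equation}
This formula is all that we use about the process.

\section{Statistical estimation of the jump rate}\label{sec:stat}

\subsection{The observation scheme}

We observe $Z_0,\dots,Z_n$, where $Z_0$ has law $\mu$, and $n\to\infty$. The functions $f$ and $\phi$ are known and fixed. The aim is to estimate $\lambda$ on a compact interval $\cD\subset(0,\infty)$.

\subsection{Class of functions}

The global conditions are those of \cite{Kre}.

\begin{definition}\label{def:F}
Fix $b>0$, positive constants $\mathfrak c=(r,\kappa,l,L,a)$ with $\kappa<1$, and positive functions $m\leq M$. We write $(\lambda,f,\phi)\in\cF(\mathfrak c,m,M)$ if
\begin{gather*}
f(x)\leq\kappa x\ \ (x>0),\qquad m\leq g\leq M,\qquad \lambda(x)\geq\frac{a f(x)^b}{m(f(x))}\ \ (x\geq r),\\
\int_0^{f(r)}(\lambda\circ f^{-1})M\leq L,\quad \int_{f(r)}^{r}(\lambda\circ f^{-1})M\geq l,\quad \int_{f(r)}^{\infty}(\lambda\circ f^{-1})m=\infty .
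\end{gather*}
\end{definition}

We only need the following consequence of the first line, where $\rho=\max\{1,r\}$:
\begin{equation}\label{global}
f(x)\leq\kappa x\quad\text{for }x>0,\qquad\qquad \beta(u)\geq a\quad\text{for }u\geq\rho .
\end{equation}
Indeed $u\geq\rho$ gives $f^{-1}(u)\geq r$, so that $\beta(u)\geq au^b\geq a$. In particular all the $Z_k$ are finite.

We turn to the local conditions. Let $J$ be a compact interval and $t=i+\alpha$, with $i\geq0$ an integer and $0<\alpha\leq1$. The H\"older space $\cH^t(J)$ has the norm
\[
\|\psi\|_{\cH^t(J)}=\sup_J|\psi|+\sup_{x\neq y\in J}\frac{|\psi^{(i)}(x)-\psi^{(i)}(y)|}{|x-y|^\alpha}.
\]
For $t\leq0$, $\cH^t(J)$ denotes the bounded functions, with the supremum norm.

Fix $s>0$ and put $q=\lceil s\rceil$. Choose a compact interval $\cD_0\subset(0,\infty)$ containing $\cD$ in its interior, as close to $\cD$ as one wishes, and let $\cD_{j+1}=f^{-1}(\cD_j)$.

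\begin{definition}\label{def:H}
For $M_1>0$, $\Sigma^s(M_1)$ is the set of jump rates $\lambda$ such that
\begin{gather}
\int_0^{f(\max\cD)}\beta\leq M_1,\tag{H1}\label{H1}\\
\|\lambda\|_{\cH^s(\cD_0)}\leq M_1,\tag{H2}\label{H2}\\
\|\lambda\|_{\cH^{s-j}(\cD_j)}\leq M_1\qquad(1\leq j\leq q).\tag{H3}\label{H3}
\end{gather}
\end{definition}

For $s\leq1$, \eqref{H3} only says that $\lambda\leq M_1$ on $\cD_1$. Within $\cF(\mathfrak c,m,M)$, all three conditions follow, with another constant, from a bound on $\|\lambda\|_{\cH^s(J)}$ for one compact interval $J$ containing $r$, $\cD_0$ and $\cD_q$. The known functions must be smooth at the points where they are evaluated.

\begin{assumption}\label{ass:fg}
The functions $g$ and $f^{-1}$ belong to $\cH^{s-j}(f(\cD_j))$ for $0\leq j\leq q$.
\end{assumption}

For $s\leq1$ this reduces to $g\in\cH^s(f(\cD_0))$.

\subsection{Smoothing of the discrete model}

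Let $F_k$ be the distribution function of $Z_k$ and, for $k\geq1$, let
\[
I_k(u)=\one_{\{f(Z_{k-1})\leq u\leq Z_k\}}=\one_{\{Z_{k-1}\leq f^{-1}(u)\}}-\one_{\{Z_k<u\}} .
\]
By \eqref{survival}, the conditional density of $Z_k$ given $\cG_{k-1}$ is $\beta(u)\E[I_k(u)\mid\cG_{k-1}]$. Therefore, \emph{for every initial law}, $Z_k$ has the density
\begin{equation}\label{key}
p_k(u)=\beta(u)\,\E[I_k(u)]=\beta(u)\big(F_{k-1}(f^{-1}(u))-F_k(u)\big).
\end{equation}
This identity shows that each jump gains one derivative.

\begin{prop}\label{prop:smooth}
Under Assumptions~\ref{ass:pdmp} and~\ref{ass:fg}, the norm $\|p_{q+1}\|_{\cH^s(f(\cD_0))}$ is bounded uniformly over all initial laws and all $\lambda\in\Sigma^s(M_1)$ satisfying \eqref{global}.
\end{prop}

\subsection{Construction of the estimator}

\begin{assumption}\label{ass:K}
The kernel $K\in L^2(\R)$ is compactly supported, $\int K=1$, and $\int t^iK(t)\,dt=0$ for $1\leq i\leq n_0$.
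\end{assumption}

With $K_h=h^{-1}K(\cdot/h)$, a bandwidth $h_n>0$ and a threshold $\varpi_n>0$, the estimator of \cite{Kre} is $\widehat\lambda_n=N_n/(D_n\vee\varpi_n)$, where
\[
N_n(y)=\frac1n\sum_{k=1}^nK_{h_n}(Z_k-f(y)),\qquad D_n(y)=\frac{g(f(y))}{n}\sum_{k=1}^nI_k(f(y)).
\]

\subsection{Rate of convergence}

\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{ass:pdmp}, \ref{ass:fg} and~\ref{ass:K} hold, with $0<s\leq n_0+1$. Let
\[
h_n=c_0n^{-1/(2s+1)},\qquad\varpi_n\to0,\qquad d(\mathfrak c)=\frac{\rho+1/a}{1-\kappa},
\]
where $c_0>0$ is arbitrary. If $\cD\subset(d(\mathfrak c),\infty)$ and $\int f^2d\mu<\infty$, then for every $M_1>0$ there is a constant $C$ such that, for all $n$,
\[
\sup_\lambda\E_\mu\big[\|\widehat\lambda_n-\lambda\|_{L^2(\cD)}^2\big]^{1/2}\leq C\,\varpi_n^{-1}n^{-s/(2s+1)} .
\]
The supremum runs over all $\lambda\in\Sigma^s(M_1)$ satisfying \eqref{global}, and so includes every $\lambda\in\Sigma^s(M_1)$ with $(\lambda,f,\phi)\in\cF(\mathfrak c,m,M)$.
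\end{theorem}

Since $\varpi_n\to0$, this implies the bound $\varpi_n^{-2}n^{-s/(2s+1)}$ of \cite{Kre}. The constraint on $\mathfrak c$ imposed there (Assumption~2 of that paper) is not needed, and a second moment replaces the condition $\int\exp(\frac{2a}{b+1}f^{b+1})\,d\mu<\infty$. The kernel of \cite{Kre} is taken bounded in the proof and is nonnegative, which forces $n_0=1$ and $s<1$. We allow signed kernels, so that every $s>0$ is covered.

\subsection{The TCP case}\label{ss:example}

We now show why Definition~\ref{def:H} cannot be replaced by $\|\lambda\|_{\cH^s(\cD)}\leq M_1$. Take $\phi(x,t)=x+t$ and $f(x)=x/2$, so that $g=2$. Let
\[
\mu=\delta_1,\qquad K(t)=(1-|t|)_+,\qquad\varpi_n=1/\log n,\qquad\cD=[z,z+1],
\]
with $0<s<1$, $c_0>0$ and $z\geq4$ arbitrary. For $w\geq2$ and $A>0$ put
\[
\lambda_{w,A}(x)=x+A\big((x-w)(w+1-x)\big)_+ .
\]
These rates satisfy Definition~\ref{def:F} with $b=1$, $m=M=2$ and $\mathfrak c=(2,\frac12,6,2,4)$. Assumption~2 of \cite{Kre} holds too, since it reads $-3<\log\frac34$. Let $\mathcal R_n(w)$ be the supremum over $A$ of the risk $\E_\mu[\|\widehat\lambda_n-\lambda_{w,A}\|^2_{L^2(\cD)}]^{1/2}$.

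\begin{prop}\label{prop:tcp}
There is $c>0$ such that, for all large $n$,
\[
\mathcal R_n(z-2)\geq c,\qquad\mathcal R_n(z+1)\geq c\,h_n^{-1/2},\qquad\mathcal R_n(2z+1)\geq c\,h_n^{1/2}.
\]
\end{prop}

In all three cases $\lambda_{w,A}(x)=x$ on $\cD$, and $z$ may exceed any proposed $d(\mathfrak c)$. A literal reading of \cite[Theorem~1]{Kre} would thus give a risk $O(h_n^s\log^2n)$. The first two bounds contradict this for every $s$, and the third for $s>1/2$.

With $\cD_0=[z-\frac12,z+\frac32]$, the three families violate only \eqref{H1}, only \eqref{H2} and only \eqref{H3}, respectively. So, in the range $0<s<1$ of \cite{Kre}, none of these conditions can be dropped, except \eqref{H3} when $s\leq1/2$. In that case we do drop it, in Remark~\ref{rem:half}.

\section{Proof}\label{sec:proof}

We write $\lesssim$ for an inequality up to a constant independent of $n$, $k$, $y\in\cD$ and $\lambda$. The initial law enters the constants only through Lemma~\ref{lem:D}.

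\subsection{Proof of Proposition~\ref{prop:smooth}}\label{ss:smooth}

We use the usual rules of calculus on compact intervals. The spaces $\cH^t$ decrease with $t$. They are stable under products, and under right composition with a fixed Lipschitz map of class $\cH^t$. For $t>0$, a $[0,1]$-valued primitive of a function of $\cH^{t-1}$ lies in $\cH^t$. Each of these operations preserves bounded sets.

Let $U_i=f(\cD_i)$, so that $f^{-1}(U_i)=U_{i+1}$. By \eqref{H2}, \eqref{H3} and Assumption~\ref{ass:fg}, $\|\beta\|_{\cH^{s-i}(U_i)}\lesssim1$ for $0\leq i\leq q$. We prove, for $j=q,q-1,\dots,0$, that
\[
\|p_k\|_{\cH^{s-j}(U_i)}\lesssim1\qquad\text{for }0\leq i\leq j\text{ and }k\geq q+1-j .
\]
For $j=q$ this holds because $0\leq p_k\leq\beta$. Suppose it holds for $j+1$, and let $i\leq j$ and $k\geq q+1-j$. Taking primitives, $F_k$ is bounded in $\cH^{s-j}(U_i)$ and $F_{k-1}$ is bounded in $\cH^{s-j}(U_{i+1})$. Hence $p_k=\beta\,(F_{k-1}\circ f^{-1}-F_k)$ is bounded in $\cH^{s-j}(U_i)$. The case $j=0$ is the proposition.\qed

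\subsection{Bounds for the residual and the denominator}\label{ss:lemmas}

Fix $y\in\cD$ and write $u=f(y)$, $h=h_n$ and $R_n=N_n-\lambda D_n$.

\begin{lemma}\label{lem:R}
If $n$ is so large that $f(\cD)+h\operatorname{supp}K\subset f(\cD_0)$, then
\[
\E_\mu[R_n(y)^2]\lesssim h^{2s}+(nh)^{-1}.
\]
\end{lemma}

\begin{proof}
We have $R_n(y)=n^{-1}\sum_{k=1}^n\xi_k$, where
\[
\xi_k=K_h(Z_k-u)-\beta(u)I_k(u).
\]
Since $p_k\leq\beta\lesssim1$ on $f(\cD_0)$, we have $\E_\mu[\xi_k^2]\lesssim h^{-1}$.

Set $\eta_k=\E_\mu[\xi_k\mid\cG_{k-q-1}]$ for $k>q$, and $\eta_k=0$ otherwise. For $k>q$, let $p$ be the density $p_{q+1}$ of the chain started at $Z_{k-q-1}$. The Markov property and \eqref{key} give
\begin{equation}\label{bias}
\eta_k=\int K(t)\big(p(u+ht)-p(u)\big)\,dt .
\end{equation}
Expand $p$ at $u$ to order $q-1\leq n_0$. The polynomial terms integrate to zero, so $|\eta_k|\lesssim h^s$ by Proposition~\ref{prop:smooth}.

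If $k-i>q$, then $\xi_i-\eta_i$ is $\cG_{k-q-1}$-measurable, hence orthogonal to $\xi_k-\eta_k$. Moreover $\E_\mu[(\xi_k-\eta_k)^2]\leq\E_\mu[\xi_k^2]$. Therefore
\[
\E_\mu\Big[\Big(\frac1n\sum_{k=1}^n(\xi_k-\eta_k)\Big)^2\Big]\leq\frac{2q+1}{n^2}\sum_{k=1}^n\E_\mu[\xi_k^2]\lesssim\frac1{nh}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:D}
Let $d=d(\mathfrak c)$ and $\delta=e^{-M_1}(1-d/\min\cD)\min_{f(\cD)}g>0$. Then
\[
\E_\mu\big[(\delta-D_n(y))_+^2\big]\lesssim n^{-1}.
\]
\end{lemma}

\begin{proof}
By \eqref{survival}, $e_k=\int_{f(Z_{k-1})}^{Z_k}\beta$ is a standard exponential variable independent of $\cG_{k-1}$. Since $\beta\geq a$ outside $(0,\rho)$,
\[
Z_k\leq f(Z_{k-1})+\rho+e_k/a .
\]
Summing over $k$, and using $f(Z_{k-1})\leq\kappa Z_{k-1}$ for $k\geq2$, we obtain
\begin{equation}\label{sum}
\sum_{k=1}^nZ_k\leq nd+S_n,\qquad S_n=\frac1{1-\kappa}\Big(f(Z_0)+\frac1a\sum_{k=1}^n(e_k-1)\Big).
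\end{equation}
Next, \eqref{survival} and \eqref{H1} give
\[
\pi_k:=\E_\mu[I_k(u)\mid\cG_{k-1}]\geq e^{-M_1}\one_{\{Z_{k-1}\leq y\}}\geq e^{-M_1}(1-Z_{k-1}/y).
\]
We sum this over $2\leq k\leq n$ and apply \eqref{sum}. With $S_n'=\sum_{k=1}^n(I_k(u)-\pi_k)$, the result is
\[
\sum_{k=1}^nI_k(u)\geq S_n'+e^{-M_1}\Big(n-1-\frac{nd+S_n}{y}\Big).
\]
Hence $(\delta-D_n(y))_+\lesssim(1+|S_n|+|S_n'|)/n$. Finally $\E_\mu[S_n^2]\lesssim n$, and $\E_\mu[(S_n')^2]\leq n$ because $S'$ is a martingale with increments in $[-1,1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{ss:thm}

Substituting $N_n=R_n+\lambda D_n$ in the estimator gives
\begin{equation}\label{decomp}
\widehat\lambda_n-\lambda=\frac{R_n}{D_n\vee\varpi_n}-\lambda\Big(1-\frac{D_n}{\varpi_n}\Big)_+ .
\end{equation}
Beyond a rank independent of $\lambda$, Lemma~\ref{lem:R} applies and $\varpi_n\leq\delta$. Then $|\widehat\lambda_n-\lambda|\leq\varpi_n^{-1}|R_n|+M_1(1-D_n/\delta)_+$ on $\cD$, and the two lemmas yield
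\[
\E_\mu\big[(\widehat\lambda_n(y)-\lambda(y))^2\big]\lesssim\varpi_n^{-2}\Big(h_n^{2s}+\frac1{nh_n}\Big)+\frac1n\lesssim\varpi_n^{-2}n^{-2s/(2s+1)} .
\]
It remains to integrate over $y\in\cD$. The finitely many smaller values of $n$ are covered by the deterministic bound $\|\widehat\lambda_n\|_{L^2(\cD)}\lesssim\varpi_n^{-1}\|K_{h_n}\|_{L^2(\R)}$.\qed

\begin{remark}\label{rem:half}
For $s\leq1/2$ the theorem holds without \eqref{H3}. This condition served only to bound \eqref{bias}, and a bound in $L^2(\cD)$ suffices. A nondecreasing function $G$ with values in $[0,1]$ satisfies $\int|G(u+t)-G(u)|^2du\leq|t|$. By \eqref{key}, $p$ is $\beta$ times a difference of two such functions. So \eqref{H2} gives $\int_{f(\cD)}|p(u+t)-p(u)|^2du\lesssim|t|^{2s}$ for small $t$, and $\|\eta_k\|_{L^2(\cD)}\lesssim h^s$ follows from Minkowski's inequality.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:tcp}}\label{ss:tcp}

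Construct the chains for all $A$ from the same independent standard exponential variables $e_k$, by solving $\int_{Z_{k-1}}^{2Z_k}\lambda_{w,A}=e_k$. As $A\to\infty$, the overshoot of $2Z_k$ above $w$ tends to $0$. By induction on $k$, the chains converge almost surely to
\[
Z_0=1,\qquad Z_k=\tfrac12\min\Big\{\sqrt{Z_{k-1}^2+2e_k},\,w\Big\}.
\]
For fixed $n$, the estimators then converge at all but finitely many $y$. By Fatou's lemma it suffices to bound from below the risk for this limit chain, with $\lambda(y)=y$ on $\cD$. For $k\geq1$, the law of $Z_k$ has an atom of mass at least $\theta=e^{-w^2/2}$ at $w/2$, and a density bounded by $2w$ on $(0,w/2)$. We take $n\geq3$ with $h=h_n\leq1$, and note that $D_n\vee\varpi_n\leq2$.

\begin{proof}[The case $w=z-2$]
Every $Z_k$ is at distance at least $1$ from $f(\cD)$. Hence $\widehat\lambda_n=0$ on $\cD$, and the risk is at least $z$.
\end{proof}

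\begin{proof}[The case $w=z+1$]
For $y\in[w-h,w]\subset\cD$, the atom gives $\E_\mu[\widehat\lambda_n(y)]\geq\theta/(4h)$. The risk is therefore at least $h^{1/2}(\theta/(4h)-w)$.
\end{proof}

\begin{proof}[The case $w=2z+1$]
The atom is now the midpoint of $\cD$, at distance more than $1$ from $f(\cD)$. Let $\varepsilon=\theta/(4w)$, and consider $y<w/2<y'=y+\varepsilon h$. The bound on the density and $\|K_h'\|_{L^1}=2/h$ give
\[
\big|\E_\mu[N_n(y')-N_n(y)]\big|\leq2w\varepsilon=\theta/2 .
\]
On the other hand $\E_\mu[D_n(y)]=\frac2n\sum_{k=1}^n(F_{k-1}(y)-F_k(y/2))$, so that
\[
\E_\mu[D_n(y')-D_n(y)]\geq2\theta\,\frac{n-1}{n}-2w\varepsilon h\geq\theta/2 .
\]
As $y\geq4$, it follows that $\E_\mu[R_n(y)-R_n(y')]\geq\theta$. On $J=[w/2-\varepsilon h,w/2+\varepsilon h]$ we thus have $\int_J(\E_\mu[R_n])^2\geq\theta^2\varepsilon h/2$. By \eqref{decomp}, $|R_n|\leq2|\widehat\lambda_n-\lambda|+w\varpi_n$ on $\cD$. Hence twice the risk is at least $(2\varepsilon h)^{1/2}(\theta/2-w\varpi_n)$, and we conclude since $\varpi_n\to0$.
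\end{proof}

\end{document}
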